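\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\title{Failure of the replica symmetric solution below the Almeida-Thouless
line: a proof with two copies of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

We give a short, self-contained proof of Toninelli's theorem \cite{ton}: below
the Almeida-Thouless line \cite{at}, the limiting quenched free energy of the
Sherrington-Kirkpatrick model \cite{sk} lies strictly above its replica
symmetric value. The original proof differentiates the Parisi functional and
then appeals to Guerra's broken replica symmetry bound \cite{bounds}. Later
versions \cite{jt,chen} also go through the Parisi functional, as does the
recent proof of the converse \cite{lop}. We use neither the functional nor the
bound. Our tools are ordinary Gaussian interpolation, Jensen's inequality and a
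Taylor expansion of the logarithm, and they give a gap which is uniform in the
size of the system.

For inverse temperature $\beta>0$ and magnetic field $h\in\mathbb R$, the
quenched free energy per site $F_N$ is given by
\[
-\beta F_N(\beta,h)=\frac1N\,E\ln\sum_{\sigma\in\{\pm1\}^N}
\exp\Big(\frac{\beta}{\sqrt{2N}}\sum_{i,j=1}^N J_{ij}\sigma_i\sigma_j
+\beta h\sum_{i=1}^N\sigma_i\Big).
\]
Here and below, $J_{ij},z_i,z_i',z,z'$ are independent unit centered Gaussian
variables and $E$ is their expectation. (The usual sum over $i<j$, normalized
by $\sqrt N$, gives the same $F_N$, since the diagonal terms are centered and
do not depend on $\sigma$.) Put
\[
Y=z\beta\sqrt{\bar q}+\beta h,\qquad A=E\,\frac1{\cosh^{4}Y},
\]
where $\bar q\in[0,1]$ is any solution of $\bar q=E\tanh^2Y$. The replica
symmetric solution is
\[
\bar\alpha(\beta,h)=\ln2+E\ln\cosh Y+\frac{\beta^2}4(1-\bar q)^2,
\]
and the region below the Almeida-Thouless line is
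\begin{equation}\label{below}
\beta^2A>1.
\end{equation}

We prove that \emph{there is a universal constant $c>0$ such that, whenever
\eqref{below} holds,}
\begin{equation}\label{result}
-\beta F_N(\beta,h)\le\bar\alpha(\beta,h)-c\,(A-\beta^{-2})^4
\qquad\text{\emph{for every }}N\ge1 .
\end{equation}
Since $F_N$ converges as $N\to\infty$ \cite{GTthermo}, this contains the
theorem of \cite{ton}, namely
$-\beta\lim_N F_N(\beta,h)<\bar\alpha(\beta,h)$ in the whole region
\eqref{below}.

The idea is to take two copies of the system and to subject them to
\emph{opposite} random fields of small variance $s$. In the interpolation bound
this costs $s^2/\beta^2$ and gains $As^2+O(s^3)$, so that it pays under
condition \eqref{below}. We build on Guerra's sum rule \cite{sumrules},
rederived in \eqref{sumrule}, and on the quadratic coupling of Guerra and
Toninelli \cite{quadratic}. The cancellation produced by this coupling, and its
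combination with Jensen's inequality, are taken from \cite{quadratic}, where the
coupling has the other sign and serves to establish replica symmetry at high
temperature. Interpolations for two copies with correlated fields appear in
Talagrand's work \cite{parisi}. That real replicas can detect the
Almeida-Thouless line is also known: Talagrand \cite{tal} proved instability
under a coupling of two replicas at generic points below the line, and
Jani\v s and Zdeborov\'a \cite{jz} found, by non-rigorous replica computations,
that a replicated system acquires new order parameters there. What we add is the
use of the opposite fields, together with the reversed coupling, to bound the
free energy of a single copy.

We start from the standard interpolation formula. Let $x$ range over a finite
set and let $H_u(x)=w_u(x)+\sum_k b_k(u)g_kf_k(x)$, where the $g_k$ are finitely
many independent unit centered Gaussians, everything else is deterministic, and
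the dependence on $u$ is smooth. If $C_u(x,y)$ is the covariance of $H_u$,
integration by parts in each $g_k$ gives
\begin{equation}\label{ibp}
\frac d{du}E\ln\sum_xe^{H_u(x)}
=\Big\langle\dot w_u(x)+\frac12\dot C_u(x,x)-\frac12\dot C_u(x,y)\Big\rangle.
\end{equation}
The dot denotes $\partial_u$. The bracket is the average over two independent
samples $x,y$ from the Gibbs measure with weights $e^{H_u}$, followed by $E$.
In both applications, the coefficients are smooth inside an interval and
continuous up to its endpoints, so that \eqref{ibp} can be integrated.

Consider first one copy. For $0\le t\le1$, let
\[
H_t(\sigma)=\beta\sqrt{\frac t{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j
+\sum_i\big(\beta\sqrt{(1-t)\bar q}\,z_i+\beta h\big)\sigma_i,
\]
and define
\[
\varphi(t)=\frac1NE\ln\sum_\sigma e^{H_t(\sigma)},\qquad
\Delta(t)=\varphi(0)+\frac{t\beta^2}4(1-\bar q)^2-\varphi(t).
\]
Since $\varphi(0)=E\ln(2\cosh Y)$, the gap to be estimated is
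$\Delta(1)=\bar\alpha(\beta,h)+\beta F_N(\beta,h)$. In terms of the centered
overlap
\[
r(\sigma,\tau)=\frac1N\sum_i\sigma_i\tau_i-\bar q,
\]
the covariance of $H_t$ has derivative
$\frac{N\beta^2}2\big(r(\sigma,\tau)^2-\bar q^2\big)$. Thus \eqref{ibp} reads
\begin{equation}\label{sumrule}
\Delta'(t)=\frac{\beta^2}4\big\langle r(\sigma,\tau)^2\big\rangle_t,
\end{equation}
where the bracket refers to $H_t$. In particular $\Delta(t)\ge\Delta(0)=0$.

Now take two copies. Fix $0<t<1$ and $0<s\le1$, and put
$\varepsilon=s/(t\beta^2)$. For $0\le u\le t$, let
$v_u=\beta^2\varepsilon(t-u)$, which decreases from $s$ to $0$, and define
\begin{align*}
K_u(\sigma^1,\sigma^2)={}&H_u(\sigma^1)+H_u(\sigma^2)
+\sqrt{v_u}\sum_iz_i'(\sigma^1_i-\sigma^2_i)\\
&-\frac{uN\beta^2}2\,r(\sigma^1,\sigma^2)^2
-\frac{v_u}2\sum_i(\sigma^1_i-\sigma^2_i)^2,\\
\psi(u)={}&\frac1NE\ln\sum_{\sigma^1,\sigma^2}e^{K_u(\sigma^1,\sigma^2)}.
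\end{align*}
We apply \eqref{ibp} to $K_u$, with $x=(\sigma^1,\sigma^2)$,
$y=(\tau^1,\tau^2)$ and $r_{ab}=r(\sigma^a,\tau^b)$. As
$\sum_i(\sigma^1_i-\sigma^2_i)(\tau^1_i-\tau^2_i)
=N\sum_{a,b}(-1)^{a+b}r_{ab}$, the covariance of $K_u$ satisfies
\[
\dot C_u(x,y)=\frac{N\beta^2}2\sum_{a,b=1}^2
\big(r_{ab}^2-2\varepsilon(-1)^{a+b}r_{ab}-\bar q^2\big).
\]
For $y=x$ one has $r_{11}=r_{22}=1-\bar q$ and
$r_{12}=r_{21}=r(\sigma^1,\sigma^2)$, and the last two terms of $K_u$ cancel all
dependence on $x$:
\[
\dot w_u(x)+\frac12\dot C_u(x,x)=\frac{N\beta^2}2(1-\bar q)^2-N\beta^2\bar q^2.
\]
Using $r^2\pm2\varepsilon r\ge-\varepsilon^2$, we obtain
\begin{align}
\psi'(u)&=\frac{\beta^2}2(1-\bar q)^2-\frac{\beta^2}4\sum_{a,b=1}^2
\big\langle r_{ab}^2-2\varepsilon(-1)^{a+b}r_{ab}\big\rangle\nonumber\\
&\le\frac{\beta^2}2(1-\bar q)^2+\beta^2\varepsilon^2.\label{slope}
\end{align}

It remains to look at the two endpoints. At $u=t$ we have $v_t=0$, and the copies
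interact only through the term in $r^2$. Jensen's inequality for the product of
the two Gibbs measures of $H_t$, together with \eqref{sumrule}, gives
\begin{equation}\label{top}
\psi(t)\ge2\varphi(t)-\frac{t\beta^2}2\big\langle r(\sigma,\tau)^2\big\rangle_t
=2\varphi(t)-2t\Delta'(t).
\end{equation}
At $u=0$ the sites decouple. Summing over the four values of
$(\sigma^1_i,\sigma^2_i)$,
\begin{align*}
\psi(0)&=E\ln\big(2\cosh2Y+2e^{-2s}\cosh(2\sqrt s\,z')\big)\\
&=2\varphi(0)+E\ln\Big(1+\frac W{\cosh^2Y}\Big),
\qquad W=\frac{e^{-2s}\cosh(2\sqrt s\,z')-1}2.
\end{align*}
The variable $W>-1/2$ is independent of $Y$ and has mean zero. The power series
of $\cosh$ shows that $W=s(z'^2-1)+O(s^2\cosh2z')$, so that
$EW^2=2s^2+O(s^3)$ and $E|W|^3=O(s^3)$, with universal constants. Since
$\ln(1+\xi)\le\xi-\xi^2/2+\xi^3/3$ for $\xi>-1$, and $\cosh Y\ge1$, there is a
universal $M\ge1$ such that
\begin{equation}\label{bottom}
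\psi(0)\le2\varphi(0)-As^2+Ms^3.
\end{equation}

Integrating \eqref{slope} over $[0,t]$ and inserting \eqref{top} and
\eqref{bottom}, we arrive at
\begin{equation}\label{key}
2\,\frac d{dt}\big(t\Delta(t)\big)=2\Delta(t)+2t\Delta'(t)
\ge s^2\Big(A-\frac1{t\beta^2}-Ms\Big).
\end{equation}
Under condition \eqref{below}, the right hand side is positive for $t$ near $1$
and $s$ small. Explicitly, let $\kappa=A-\beta^{-2}\in(0,1)$ and
$s=\kappa/(4M)$. For $1-\kappa/2\le t<1$ we have
$A-1/(t\beta^2)=(\kappa-(1-t)A)/t\ge\kappa/2$, because $A\le1$, and so the right
hand side of \eqref{key} is at least $\kappa^3/(64M^2)$. Integrating over this
interval and recalling that $\Delta\ge0$, we conclude that
\[
\Delta(1)\ge\frac{\kappa^4}{256M^2},
\]
which is \eqref{result}.

\end{document}
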